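# A Sharp Law for the Amplification Effect in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Transformers are sensitive to small changes of their parameters. Liu et al. (2020) called this the *amplification effect*, and estimated the squared output change at initialization as a constant times $T$, the total dependency of the layers on their residual branches. We ask *how large the output change really is*. For finite-width encoders with softmax attention, ReLU feedforward networks and layer norm, we prove upper and lower bounds of the form

$$\min\big\{\varepsilon^2D\,(e^{\Theta(T/D)}-1),\ \ \varepsilon^{4/3}+\varepsilon/\sqrt D\big\},$$

where $D$ is the width and $\varepsilon$ is the relative size of the perturbation. The constants do not depend on the sequence length, and the depth of Post-LN networks is unrestricted. The linear estimate is correct, with constant $2\varepsilon^2$, when $1\ll T\ll\min\{D,\varepsilon^{-2/3}\}$. Beyond this range it can be too large or too small by any power of $D$.

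## 1 Introduction

Transformers (Vaswani et al., 2017) are the standard architecture for sequence modeling, but their stability depends on details such as the position of layer norm (Xiong et al., 2020). Liu et al. (2020) explained this through the response of the output to an independent parameter perturbation. Their Theorem 2 estimates the squared output change as $C\sum_i\beta_{i,i}^2$, where $\beta_{i,i}^2$ is the share of the $i$-th residual branch in the $i$-th output. For $N$ sub-layers this gives $O(\log N)$ for Pre-LN and $O(N)$ for Post-LN.

That derivation freezes the normalization coefficients and treats every branch as preserving distances. Later analyses reduce the hidden dimension to one, omit attention, or pass to a limit (Section 5). We study the network itself and ask: *how does the output change depend on depth, width and perturbation size together?*

We first show that attention merges the tokens quickly and afterwards acts as a linear map (Theorem 1). What remains is a competition between three effects. Each sub-layer injects new error, ReLU removes part of the existing error, and finite width multiplies the error by a random factor.

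Theorem 2 resolves this competition. For $\varepsilon\ge D^{-3/2}$, the output change grows linearly and stops at order $\varepsilon^{4/3}$. For smaller $\varepsilon$, it grows linearly, then exponentially, and stops at order $\varepsilon/\sqrt D$. This last level is *linear* in $\varepsilon$, although the quantity measured is a square. It is caused by rare draws of the weights and noise: the typical squared change is $O(\varepsilon^2D)$ at every depth.

## 2 Preliminaries

**Layer Norm.** At initialization, layer norm (Ba et al., 2016) centers a vector in $\mathbb R^D$ and rescales it to length $\sqrt D$. We divide by $\sqrt D$ and identify the centered subspace with $\mathbb R^d$, where $d=D-1$. Thus $\mathrm{LN}(v)=v/|v|$. Squared distances in this notation are per-coordinate variances in the usual one.

**Feedforward Network.** Each residual branch maps unit tokens $x_1,\dots,x_n$ to $f_k=Gh_k$, where $G\in\mathbb R^{d\times D_f}$ has independent $\mathcal N(0,1/d)$ entries. All other matrices have independent standard Gaussian entries. A feedforward branch has $D_f\ge D$ and

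$$h_k=\sqrt{2/D_f}\ \mathrm{ReLU}(W^{(1)}x_k).$$

**Multi-head Attention.** An attention branch has $D_f=D$ and $H$ heads of dimension $D/H$. For head $\alpha$,

$$p^\alpha_{ks}=\mathrm{softmax}_s\Big(\tau\,\frac{W^Q_\alpha x_k\cdot W^K_\alpha x_s}{\sqrt{D/H}}\Big),\qquad \bar x_k^\alpha=\sum_{s=1}^np^\alpha_{ks}x_s,\qquad h_k=D^{-1/2}\big(W^V_\alpha\bar x^\alpha_k\big)_{\alpha\le H}.$$

**Transformer Architectures and Notations.** There are $N$ independent sub-layers, with $N$ even. Odd sub-layers are attention and even ones are feedforward. We call the pair $(2j-1,2j)$ a block. The input $x_0$ consists of $n$ fixed unit tokens. Given gains $\lambda_i>0$, define

$$\begin{aligned}
\text{Post-LN:}\quad&x_i=\mathrm{LN}\big(x_{i-1}+\lambda_if_i(x_{i-1})\big),&&b_i=\frac{\lambda_i^2}{1+\lambda_i^2};\\
\text{Pre-LN:}\quad&x_i=\mathrm{LN}\Big(x_0+\sum_{j\le i}\lambda_jf_j(x_{j-1})\Big),&&b_i=\frac{\lambda_i^2}{1+\sum_{j\le i}\lambda_j^2}.
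\end{aligned}$$

Other initialization variances, such as Xavier's, are absorbed into $\lambda_i$ and $\tau$. The number $b_i$ is the dependency $\beta_{i,i}^2$ of Liu et al., evaluated for branches of unit variance. Put $t_i=\sum_{j\le i}b_j$ and $T=t_N$.

**Output Change.** Replace every matrix $W$ by $W^*=W+\varepsilon\widehat W$, where $\widehat W$ is an independent copy of $W$ and $0<\varepsilon\le1$. Stars mark the perturbed network. For any fixed token $k$, the output change is

$$\Delta=\mathbb E\,|x_{N,k}-x^*_{N,k}|^2 .$$

Both networks compute their own normalizations and attention weights.

**Assumption 1.** For fixed $\kappa\ge2$ and $A\ge1$:

1. $b_i\le1-1/\kappa$, $\ 1/\kappa\le b_{2j-1}/b_{2j}\le\kappa$, $\ 0\le\tau\le\kappa$, and $D/H\ge\log D$.
2. $x_{0,k}\cdot x_{0,l}\ge-c_0$ for all $k,l$, where $c_0=c_0(\kappa)>0$ is fixed in Appendix B.
3. $n$, $1/\varepsilon$ and $1/T$ are at most $D^A$.
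4. For Pre-LN only, $T\le\log^2D$.

Independent isotropic embeddings satisfy the second condition with high probability. For $\lambda_i=1$, the fourth allows about $D^{\log D}$ sub-layers. Below, $c$ and $C$ are positive constants that depend only on $\kappa$, and $\lesssim$ and $\asymp$ hide such constants.

## 3 Token Mixing

### 3.1 Tokens at Initialization

Attention couples the errors of all tokens, so we first locate the tokens. Write $\operatorname{diam}x_i=\max_{k,l}|x_{i,k}-x_{i,l}|$. The proof of the following theorem is in Appendix B.

**Theorem 1.** *Let Assumption 1 hold, let $B\ge1$, and let $D\ge D_0(\kappa,A,B)$. With probability at least $1-D^{-B}$, we have $\operatorname{diam}x_i\le C/(1+t_i)$ for all $i$, and $\operatorname{diam}x_i\le D^{-B}$ for all $i$ with $t_i\ge\log^2D$. Moreover, $\mathbb E|x_{i,k}-x_{i,l}|^2\le Ce^{-ct_i}+4D^{-B}$.*

### 3.2 Impact of Attention

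Attention does not preserve distances. Once the tokens are close, it suppresses their differences and passes on their common displacement. Appendix C.1 shows that the *errors* of different tokens also merge, on their own scale $\varepsilon$. Consequently the softmax, including the noise in its query and key matrices, does not affect the order of $\Delta$.

## 4 Amplification Effect at Every Depth

### 4.1 Output Change at Initialization

Define

$$\Phi(T)=\min\big\{\varepsilon^2D\,(e^{T/D}-1),\ \ \varepsilon^{4/3}+\varepsilon/\sqrt D\big\}.$$

Our main result is proved in Appendix C.

**Theorem 2.** *Let Assumption 1 hold and let $D\ge D_0(\kappa,A)$. For both architectures:*

*(a) $\ c\,\Phi(cT)\le\Delta\le C\,\Phi(CT)$.*

*(b) If $1\le T\le D$, then*

$$\Big|\frac{\Delta}{2\varepsilon^2T}-1\Big|\le C\Big(\frac1T+\varepsilon T^{3/2}+\frac TD\Big).$$

*(c) For every $u\ge1$, $\ \mathbb P\big(|x_{N,k}-x^*_{N,k}|\ge u\,\varepsilon\sqrt D\big)\le C/u$.*

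With $\lambda_i=1$, Pre-LN has $b_i=1/(i+1)$ and Post-LN has $b_i=1/2$. Also, $\Phi(T)\asymp\min\{\varepsilon^2T,\varepsilon^{4/3}\}$ whenever $T\lesssim D$ or $\varepsilon\gtrsim D^{-3/2}$. Under the hypotheses of Theorem 2, this gives two corollaries.

**Corollary 1.** *For Pre-LN with $\lambda_i=1$, we have $\Delta\asymp\min\{\varepsilon^2\log N,\ \varepsilon^{4/3}\}$.*

**Corollary 2.** *For Post-LN with $\lambda_i=1$, the order of $\Delta$ is as follows.*

| Perturbation | Depth | Order of $\Delta$ |
|---|---|---|
| $\varepsilon\ge D^{-3/2}$ | $N\le\varepsilon^{-2/3}$ | $\varepsilon^2N$ |
| $\varepsilon\ge D^{-3/2}$ | $N\ge\varepsilon^{-2/3}$ | $\varepsilon^{4/3}$ |
| $\varepsilon\le D^{-3/2}$ | $N\le D$ | $\varepsilon^2N$ |
| $\varepsilon\le D^{-3/2}$ | $N\ge D$ | $\min\{\varepsilon^2De^{\Theta(N/D)},\ \varepsilon/\sqrt D\}$ |

For example, take $\varepsilon=D^{-A}$ with $A\ge2$, and let $N$ be a sufficiently large constant times $AD\log D$. Then $\Delta$ exceeds the linear estimate $\varepsilon^2N$ by a factor of order $D^{A-3/2}/(A\log D)$. As $N\to\infty$, the same ratio tends to zero.

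### 4.2 Origin of the Regimes

This subsection is intuition and is not used in the proofs. Let $w$ be the squared error. After the tokens merge, one sub-layer changes $w$ by an increment with

$$\text{mean}\approx2b\varepsilon^2-c\,b\,w^{3/2}+\nu w,\qquad\text{variance}\approx4\nu w^2,\qquad\nu\asymp b/D .$$

The first term alone gives the linear estimate. The second comes from the kink of ReLU and balances the first at $w\asymp\varepsilon^{4/3}$. The third gives exponential growth.

The ratio $4$ between the two coefficients involving $\nu$ is forced by a rotation symmetry. It makes $\sqrt w$ nearly a martingale between the scales $\varepsilon\sqrt D$ and $1/D$. Such a martingale climbs from the lower scale to the upper one with probability about $\varepsilon D^{3/2}$. This contributes $\varepsilon D^{3/2}\cdot D^{-2}=\varepsilon/\sqrt D$ to $\mathbb Ew$.

### 4.3 Admin

With unit branch variances, the Admin initialization of Liu et al. is Post-LN with $\lambda_i=i^{-1/2}$, so $b_i=1/(i+1)$. Theorem 2(a) gives $\Delta\asymp\min\{\varepsilon^2\log N,\varepsilon^{4/3}\}$ for all $N\le e^D$. When the error terms in part (b) are small, Admin and Pre-LN also share the leading term $2\varepsilon^2\log N$. This proves the property that Admin was designed to have.

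## 5 Comparing to Earlier Estimates

**The linear estimate.** Theorem 2(b) proves the estimate of Liu et al. without freezing the dependencies, and identifies its constant. Part (a) supplies a lower bound and replaces the estimate outside its range of validity.

**Deterministic bounds.** Wang et al. (2022) bound the model update from above after reducing the hidden dimension to one. Emadi (2026) proves per-layer Lipschitz bounds that do not depend on the sequence length. These results allow arbitrary directions of perturbation. They do not determine the response to random weight noise.

**Weight noise without attention.** Li and Saad (2018, 2020) derive a mean-field recursion for the overlap of a ReLU network with its perturbed copy, and study large deviations from it at fixed depth. The exponent $4/3$ can be read off the fixed point of their recursion. Theorem 2 shows that this plateau holds for finite-width Transformers when $\varepsilon\gtrsim D^{-3/2}$, and that it has the wrong order when $\varepsilon\ll D^{-3/2}$.

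**Lyapunov exponents.** The closest result for Transformers is by Scardala et al. (2026). In a continuous-depth model with infinite feedforward width, they compute the typical and mean-square growth rates of an infinitesimal input perturbation around merged tokens. The gap between those rates is the mechanism behind our exponential regime. We treat discrete networks with separated input tokens and finite perturbations of all matrices, and we determine where the growth stops.

To our knowledge, the joint law, the threshold $D^{-3/2}$, the plateau $\varepsilon/\sqrt D$ and the depth-uniform tail bound are new.

## 6 Related Work

**Transformer.** Token collapse is well studied (Dong et al., 2021; Noci et al., 2022; Cowsik et al., 2024; Agazzi et al., 2026). Theorem 1 is the finite-width form needed here. Its proof tracks the smallest inner product, as in Geshkovski et al. (2025). It then keeps the tokens together with a supermartingale, a device also used by Scardala et al. (2026).

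**Deep Network Initialization.** The ReLU kernel is due to Cho and Saul (2009), and the inverse-square convergence of correlations appears in Hayou et al. (2019). Hanin and Nica (2020) show that Jacobian moments grow exponentially in depth over width. Hanin et al. (2022) show that random ReLU networks nearly preserve expected length, which is related to the martingale in Section 4.2. Jakub and Nica (2023) and Li and Nica (2024) expand the angle between two inputs of a finite-width ReLU network. Our Lemma 3 is an analogue with residual connections, layer norm and weight noise. Power tails from combined multiplicative and additive noise go back to Kesten (1973).

## 7 Conclusion

We determined the output change of a randomly initialized Transformer encoder under independent weight noise. The total residual dependency is the right measure of depth, but the output change follows the linear estimate only up to $T\asymp\min\{D,\varepsilon^{-2/3}\}$.

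Our analysis covers Gaussian, bias-free ReLU encoders with fixed layer norm parameters. The width threshold is not optimized, and the rate in the exponential regime is determined only up to a constant. Causal masks, other activations and gradient updates require further work.

# Appendices

## A One Sub-layer at Initialization

### A.1 Conventions

Fix sub-layer $i$, drop its index, and mark its output by a prime. Put $\beta=\sqrt b$, $a=\sqrt{1-b}$ and $\gamma=(1+\varepsilon^2)^2$. Let $\chi=1$ for a feedforward sub-layer and $\chi=0$ for attention. Both architectures take the form

$$x_k=z_k/|z_k|,\qquad v_k=az_k+\beta f_k,\qquad z_k'=\begin{cases}v_k/|v_k|&\text{(Post-LN)},\\ v_k&\text{(Pre-LN)}.\end{cases}$$

In Pre-LN, $z$ is the residual stream divided by $(1+\sum_j\lambda_j^2)^{1/2}$, the sum running over the sub-layers applied so far. The starred network uses the same $a$ and $\beta$. In this appendix we assume $|z_k|\asymp|z_k^*|\asymp1$ for all $k$.

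Let $\mathbb E_i$ condition on all earlier sub-layers of both networks. Let $\mathbb E^+$ condition also on the current query and key matrices of both networks. For $x\ge0$ determined by earlier sub-layers, write

- $X=O(x)$ if $(\mathbb E_i|X|^q)^{1/q}\le C_qx$ for each fixed $q$ and all large $D$;
- $X=\mathcal I(x)$ if $X=O(\beta x)$ and $|\mathbb E_iX|\lesssim bx$.

Thus $O(bx)=\mathcal I(x)$ and $\mathcal I(x)\mathcal I(y)=O(bxy)$. Constants in $L^q$ bounds may depend on $q$. Only finitely many $q$ are used, and those that depend on $A$ or $B$ affect only $D_0$.

We use the following inequality (Rio, 2009). If $q\ge2$, $X$ and $Y$ are real variables in $L^q$, and $\mathbb E[X\mid Y]=0$, then

$$\|Y+X\|_q^2\le\|Y\|_q^2+(q-1)\|X\|_q^2.\tag{1}$$

With $\operatorname{Av}$ denoting an average, define $\delta_k=z_k-z_k^*$, $F_k=f_k-f_k^*$, and

$$\zeta_k=d^{-1/2}+(\operatorname{Av}_s|x_s-x_k|^2)^{1/2}+(\operatorname{Av}_s|x^*_s-x^*_k|^2)^{1/2},\qquad\omega_k=\varepsilon+|\delta_k|+(\operatorname{Av}_s|\delta_s|^2)^{1/2}.$$

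In statements about one network, the term of $\zeta_k$ from the other network is omitted. We often use the identity

$$\big|\mathrm{LN}(z)-\mathrm{LN}(\tilde z)\big|^2=\frac{|z-\tilde z|^2-(|z|-|\tilde z|)^2}{|z||\tilde z|}.\tag{2}$$

### A.2 Softmax Analysis

**Lemma 1.** *For each head,*

$$\bar x_k-x_k=O(\zeta_k),\qquad\bar x_k-\bar x_l=O(\zeta_k|x_k-x_l|),$$

*and likewise with stars. Moreover,*

$$\bar x_k-\bar x_k^*=\operatorname{Av}_s(x_s-x_s^*)+O(\zeta_k\omega_k),\qquad|\bar x_k|^2-|\bar x_k^*|^2=O(\zeta_k\omega_k).$$

*Proof.* A logit $L_{ks}$ is Gaussian given $W^Q$. Hence $\mathbb E_ie^{\pm qL_{ks}}=(1-q^2\tau^2H/D)^{-D/(2H)}\le C_q$, and similarly for $L^*_{ks}$. By bilinearity,

$$L_{ks}-L_{ls}=O(|x_k-x_l|),\quad L_{ks}-L_{kk}=O(|x_s-x_k|),\quad L_{ks}-L^*_{ks}=O(\varepsilon+|\delta_k|+|\delta_s|).$$

Join each of these three pairs of vectors, indexed by $s$, by a segment. At any point $L$ of a segment, Jensen's inequality gives $np_s\le\exp(L_s-\operatorname{Av}L)=O(1)$. The derivative of $p_s$ in direction $\Lambda$ is $p_s(\Lambda_s-\sum_{s'}p_{s'}\Lambda_{s'})$. Integrating along the segment and using Hölder's inequality,

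$$n(p_{ks}-p_{ls})=O(|x_k-x_l|),\quad np_{ks}-1=O(|x_s-x_k|+\zeta_k),\quad n(p_{ks}-p^*_{ks})=O(\omega_k+|\delta_s|).$$

The first three claims now follow, by Cauchy–Schwarz over $s$, from

$$\bar x_k-x_k=\sum_sp_{ks}(x_s-x_k),\qquad\bar x_k-\bar x_l=\sum_s(p_{ks}-p_{ls})(x_s-x_k),$$

$$\bar x_k-\bar x_k^*=\sum_sp_{ks}(x_s-x_s^*)+\sum_s(p_{ks}-p^*_{ks})(x_s^*-x_k^*).$$

For the last claim, take the inner product of the third with $\bar x_k+\bar x_k^*$. Since $(x_s-x_s^*)\cdot(x_s+x_s^*)=0$, the main term is $\operatorname{Av}_s(x_s-x_s^*)\cdot(\bar x_k-x_s+\bar x_k^*-x_s^*)=O(\zeta_k\omega_k)$. ∎

### A.3 Residual Branch Analysis

The ReLU kernel (Cho and Saul, 2009) is $\mathcal K(\cos\phi)=(\sin\phi+(\pi-\phi)\cos\phi)/\pi$. It equals $2\mathbb E[\mathrm{ReLU}(g)\mathrm{ReLU}(\tilde g)]$ for standard Gaussians of correlation $\cos\phi$, and $0\le\mathcal K'\le1$.

For $w=2-2\rho\in[0,4]$, put $\psi(w)=2(\mathcal K(\rho)-\rho)$. For $w>4$, put $\psi(w)=\psi(4)$. Then $\psi$ is Lipschitz and $0\le\psi(w)\le w$. Since $\sin\phi-\phi\cos\phi\asymp\phi^3$ on $[0,\pi]$, we have $\psi(w)\asymp w^{3/2}$ for bounded $w$.

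Direct Gaussian calculations give the following conditional means.

| | Attention | Feedforward |
|---|---|---|
| $\mathbb E^+f_k\cdot f_l$ | $\operatorname{Av}_\alpha\bar x_k\cdot\bar x_l$ | $\mathcal K(x_k\cdot x_l)$ |
| $\mathbb E^+f_k\cdot f_l^*$ | $\operatorname{Av}_\alpha\bar x_k\cdot\bar x_l^*$ | $\gamma^{1/4}\mathcal K(\gamma^{-1/4}x_k\cdot x_l^*)$ |
| $\mathbb E^+f_k^*\cdot f_l^*$ | $\gamma\operatorname{Av}_\alpha\bar x_k^*\cdot\bar x_l^*$ | $\gamma\,\mathcal K(x_k^*\cdot x_l^*)$ |

Let $\hat w=|x_k-x_k^*|^2$. Lemma 1 and the formula $\partial_r[r\mathcal K(\rho/r)]=\pi^{-1}\sqrt{1-\rho^2/r^2}$ give

$$\mathbb E^+|F_k|^2=\begin{cases}|\operatorname{Av}_s(x_s-x_s^*)|^2+2\varepsilon^2+O(\varepsilon^4+\zeta_k\omega_k^2),&\chi=0,\\ \hat w-\psi(\hat w)+2\varepsilon^2+O\big(\varepsilon^2(\varepsilon+\sqrt{\hat w})\big),&\chi=1.\end{cases}\tag{3}$$

Say that $F=Gu+\widehat G\hat u$ has *size* $\sigma$ if the pairs $(u_j,\hat u_j)$ are independent of $(G,\widehat G)$, mutually independent under $\mathbb E^+$, and $O(\sigma/\sqrt{D_f})$. Then $f_k$ and $f_k^*$ have size $1$, $f_k-f_l$ has size $|x_k-x_l|$, and $F_k$ has size $\omega_k$.

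Let $F,\tilde F$ be linear combinations of these vectors, with sizes $\sigma,\tilde\sigma$. Given the features, they have $d$ independent centered Gaussian coordinate pairs. So $F=O(\sigma)$, $\mathbb E^+F=0$, and $z\cdot F=O(|z|\sigma/\sqrt d)$ for fixed $z$. Applying (1) over the $d$ coordinates and then over the $D_f$ features gives $F\cdot\tilde F-\mathbb E^+F\cdot\tilde F=O(\sigma\tilde\sigma/\sqrt d)$. Therefore

$$(az+\beta F)\cdot(a\tilde z+\beta\tilde F)=(1-b)\,z\cdot\tilde z+b\,\mathbb E^+F\cdot\tilde F+\mathcal I\Big(\frac{(|z|+\sigma)(|\tilde z|+\tilde\sigma)}{\sqrt d}\Big),\tag{4}$$

and the last term has $\mathbb E^+$-mean zero. Its $L^2$ bound uses only fourth moments of the features.

### A.4 Layer Norm Analysis

Given the features, $v_k$ is $az_k$ plus an isotropic Gaussian. The function $|v|^{-q}$ is superharmonic for $0<q\le d-2$, so $\mathbb E^+|v_k|^{-q}\le|az_k|^{-q}$. Thus all fixed powers of $|v_k|$ and $|v_k^*|$ are $O(1)$. With Hölder's inequality, this controls the remainder in each Taylor expansion of a normalization below.

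**Lemma 2.** *In both architectures,*

$$|v_k|^2=(1-b)|z_k|^2+b+\mathcal I(\zeta_k),\tag{5}$$

$$|v_k|^2-|v_k^*|^2=(1-b)(|z_k|^2-|z_k^*|^2)+b(1-\gamma)+\mathcal I(\zeta_k\omega_k),\tag{6}$$

$$\delta_k'=a\delta_k+\beta F_k+\mathcal I(\zeta_k\omega_k+\varepsilon^2),\tag{7}$$

$$z_k'-z_l'=a(z_k-z_l)+\beta(f_k-f_l)+\mathcal I(\zeta_k|z_k-z_l|).\tag{8}$$

*Proof.* Equations (5) and (6) follow from (4), the table and Lemma 1. For (6), apply (4) to $v_k-v_k^*$ and $v_k+v_k^*$.

In Pre-LN, (7) and (8) hold with no error term. In Post-LN, (5) and (6) give $|v_k|^{-1}-1=\mathcal I(\zeta_k)$ and $|v_k|^{-1}-|v_k^*|^{-1}=\mathcal I(\zeta_k\omega_k+\varepsilon^2)$. Insert these, together with $v_k-v_k^*=\delta_k+\mathcal I(\omega_k)$ and $v_k^*=z_k^*+\mathcal I(1)$, into

$$\delta_k'=(v_k-v_k^*)+(|v_k|^{-1}-1)(v_k-v_k^*)+(|v_k|^{-1}-|v_k^*|^{-1})v_k^*.$$

This proves (7). The same argument with $v_l$ in place of $v_k^*$ proves (8), because $|v_k|^2-|v_l|^2=\mathcal I(\zeta_k|z_k-z_l|)$ by (4) and Lemma 1. ∎

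## B Proof of Theorem 1

We prove a more detailed statement. Put $\sigma_i=1/(1+t_i)$. Let $\Omega_i$ be the event that, in both networks and for all $j\le i$ and all $k$,

$$\operatorname{diam}x_j\le C\sigma_j,\qquad(1+C\sigma_j)^{-1}\le|z_{j,k}|\le C.$$

**Theorem 1 (detailed form).** *With probability at least $1-D^{-B}$, the event $\Omega_N$ holds and both diameters are at most $D^{-B}$ whenever $t_i\ge\log^2D$. In both networks,*

$$\mathbb E\big[|z_{i,k}-z_{i,l}|^2;\Omega_i\big]\lesssim e^{-ct_i}.\tag{9}$$

*Proof.* Dividing each perturbed matrix by $\sqrt{1+\varepsilon^2}$ turns the starred network into an unperturbed one with parameters $(1+\varepsilon^2)\lambda_i$ and $(1+\varepsilon^2)\tau$. Its dependencies lie in $[b_i,4b_i]$, and it satisfies Assumption 1.1 with $4\kappa$. Its own rescaled state is $z^*$ times a deterministic factor in $[1/2,1]$. So it suffices to treat one network, allowing $T\le4\log^2D$ for Pre-LN.

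**A deterministic barrier.** Choose $c_1\in(0,1/10]$ with $\mathcal K(1-u)\ge1-u+2c_1u^{3/2}$ on $[0,2]$. We will choose $c_2$ small relative to $c_1$, and then $c_0$ small relative to $c_2$, depending on $\kappa$. Define $u_0=1+c_0$ and

$$u_i=u_{i-1}+c_2b_iu_{i-1}^{3/2}\quad(i\text{ odd}),\qquad u_i=u_{i-1}-c_1b_iu_{i-1}^{3/2}\quad(i\text{ even}).$$

Block $j$ increases $u^{-1/2}$ by an amount of order $b_{2j-1}+b_{2j}$. Hence $u_i\asymp\sigma_i^2$. Also $u_i\le1+c_0$ for even $i$, and $u_i\le1+c_0+2c_2$ for odd $i$.

Let $2c_3=1/(\kappa(\kappa+1))$. We claim that, with high probability, for all $t_i\le5\log^2D$ and all $k,l$,

$$z_{i,k}\cdot z_{i,l}\ge1-u_i-d^{-1/4},\qquad c_3\le|z_{i,k}|^2\le1+d^{-1/4}.\tag{10}$$

Suppose (10) holds before sub-layer $i$, and write $u=u_{i-1}$. Then

$$\rho:=\min_{k,l}x_k\cdot x_l\ge1-u-Cd^{-1/4}-C(u-1)_+ .$$

For attention, $\mathbb E^+f_k\cdot f_l\ge\rho$, because each $\bar x$ is a convex combination of tokens. For a feedforward sub-layer, $\mathbb E^+f_k\cdot f_l\ge\mathcal K(\rho)$. By (4),

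$$z_k'\cdot z_l'\ge(1-b)z_k\cdot z_l+b\,\mathbb E^+f_k\cdot f_l-Cb(-\rho)_++\mathcal I(d^{-1/2}).$$

For Post-LN, this follows by expanding $v_k\cdot v_l/(|v_k||v_l|)$ around the $\mathbb E^+$-means of the three inner products. The resulting denominator lies in $[1-b,1]$, and the numerator is at least $-(-\rho)_+$.

Thus $Y_i=1-z_{i,k}\cdot z_{i,l}-u_i$ satisfies $Y_0\le0$ and

$$Y_i\le(1-b)Y_{i-1}+b\big[Cd^{-1/4}+C(u-1)_+-c_*u^{3/2}\big]+\mathcal I(d^{-1/2}),$$

where $c_*=c_2$ for odd $i$ and $c_*=c_1$ for even $i$. Choose the constants so that $Cc_0\le c_2/2$ and $C(c_0+2c_2)\le c_1/2$. Since $u^{3/2}\gtrsim\log^{-6}D$, the bracket is nonpositive for large $D$.

In Pre-LN the radii obey $|z_k'|^2=(1-b)|z_k|^2+b\,\mathbb E^+|f_k|^2+\mathcal I(d^{-1/2})$. Here $\mathbb E^+|f_k|^2$ lies in $[0,1]$ and equals $1$ at even steps. Without the error terms, the solution is at least $1/(\kappa+1)$ at even indices, and always lies in $[2c_3,1]$.

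Stop these recursions at the first failure of (10). By summation by parts, the accumulated effect of the error terms is at most twice their largest partial sum in absolute value. By (1) and Doob's inequality, that maximum has $L^q$ norm at most $C_qd^{-1/2}\log^2D$. Markov's inequality with large $q$ and a union bound over tokens prove (10), with failure probability below any prescribed power of $1/D$. Finally, (10) implies the bounds that define $\Omega_i$.

**Exponential contraction.** Let $S_i=|z_{i,k}-z_{i,l}|^2$ and work on $\Omega_{i-1}$. For attention, Lemma 1 gives $\mathbb E_i|f_k-f_l|^2\lesssim\zeta_k^2S_{i-1}$. For a feedforward sub-layer, (2) gives $\mathbb E_i|f_k-f_l|^2\le|x_k-x_l|^2\le(1+C\sigma_{i-1})S_{i-1}$. So (8) yields

$$\mathbb E_iS_i\le\pi_iS_{i-1},\qquad\pi_i=1-(1-\chi_i)b_i+Cb_i(\sigma_{i-1}+d^{-1/2}).$$

Attention carries a fixed fraction of the dependency of every block, so $\Pi_i=\prod_{j\le i}\pi_j\lesssim e^{-ct_i}$. The process $S_i\mathbf 1_{\Omega_{i-1}}/\Pi_i$, started at $S_0\le4$, is a nonnegative supermartingale. This gives (9).

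By the maximal inequality, outside an event of probability $4n^2D^{-B'}$ we have $S_i\mathbf 1_{\Omega_{i-1}}\lesssim D^{B'}e^{-ct_i}$ for all $i,k,l$. Take $B'=B+2A+1$. For $t_i\ge\log^2D$ and large $D$, this bound is far below both $\sigma_i^2$ and $D^{-2B}$. In Post-LN, where $|z|=1$, induction therefore extends $\Omega_i$ to every depth. In Pre-LN, (10) already covers all sub-layers. ∎

## C Proof of Theorem 2

Take $B=12A$. We reduce the pair of networks to a scalar recursion (C.1 and C.2), bound its moments (C.3), and then treat small perturbations at large depth (C.4).

Let $I$ be the first even index with $t_I\ge\log^2D$, or $I=N$ if there is none. For Pre-LN, $I=N$.

### C.1 Early Sub-layers

Consider adapted families $(X_i)_{i\le I}$, possibly also indexed by tokens. Norms in this subsection are unconditional. We call such a family

- *tame* if $\|X_i\mathbf 1_{\Omega_i}\|_q\le C_q(1+t_i)^{C_q}$ for each $q$;
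- *transient* if $\|X_i\mathbf 1_{\Omega_i}\|_q\le C_q(e^{-c_qt_i}+d^{-c_q})$ for each $q$.

The bounds must be uniform over tokens. We write $\mathfrak t$ and $\mathfrak e$ for nonnegative tame and transient families, which may change from line to line.

Since $t_I\le\log^2D+2$, Hölder's inequality shows that $\mathfrak t\mathfrak e$ is transient. So are positive powers and token averages of transient families. By interpolation, a tame family that satisfies the transient bound for $q=2$ is transient. In particular, (9) shows that $\zeta_k$, $|x_k-x_l|$ and $|x_k^*-x_l^*|$ are transient.

If $Y$ is real and determined by earlier sub-layers, then (1) gives, with all variables restricted to $\Omega_{i-1}$,

$$\|Y+\mathcal I(x)\|_q^2\le(\|Y\|_q+Cb\|x\|_q)^2+Cb\|x\|_q^2.\tag{11}$$

**Step 1: $\omega_k/\varepsilon$ is tame.** Squaring (7) and using (3) and (4),

$$|\delta_k'|^2=(1-b)|\delta_k|^2+b\,\mathbb E_i|F_k|^2+\mathcal I(\zeta_k\omega_k^2+\varepsilon^2\omega_k).\tag{12}$$

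On $\Omega_{i-1}$ we have $\zeta_k\lesssim\sigma_{i-1}$, $\omega_k\lesssim1$ and $|x_s-x_s^*|^2\le(1+C\sigma_{i-1})|\delta_s|^2$. So $|\delta_k'|^2$ is at most a fixed convex combination of the $|\delta_s|^2$, plus $\mathcal I(\sigma_{i-1}\omega_k^2+\varepsilon^2)$.

Let $U_i=\max_k\|(|\delta_{i,k}|^2+\varepsilon^2(1+t_i))\mathbf 1_{\Omega_i}\|_q$. Then (11) gives $U_i\le(1+Cb_i\sigma_{i-1})U_{i-1}$. Since $U_0=\varepsilon^2$, we get $U_i\le\varepsilon^2(1+t_i)^{C}$.

**Step 2: the radii.** If $Y'=(1-b)Y+\mathcal I(x)$, then (11) and convexity give $\|Y'\|_q^2\le(1-b)\|Y\|_q^2+Cb\|x\|_q^2$. Hence $Y$ is transient if it starts at zero and $x$ is transient.

In Pre-LN, apply this to $|z_k|^2-1$ using (5). Apply it also to $(|z_k|^2-|z_k^*|^2-o_i)/\varepsilon$ using (6), where $o_0=0$ and $o_i=(1-b_i)o_{i-1}+b_i(1-\gamma)$. Note that $|o_i|\le3\varepsilon^2$. Since $x_k-x_k^*=\delta_k/|z_k|+(|z_k|^{-1}-|z_k^*|^{-1})z_k^*$, we obtain

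$$x_k-x_k^*=\delta_k+O(\varepsilon^2+\varepsilon\mathfrak e).\tag{13}$$

In Post-LN, (13) is trivial.

**Step 3: $|\delta_k-\delta_l|/\varepsilon$ is transient.** Let $\Xi=\delta_k-\delta_l$. By (7),

$$\mathbb E_i|\Xi'|^2\le(1-b)|\Xi|^2+b\,\mathbb E_i|F_k-F_l|^2+b\varepsilon^2(\mathfrak e+\varepsilon\mathfrak t).$$

For attention, Lemma 1 gives

$$\mathbb E_i|F_k-F_l|^2=\mathbb E_i\operatorname{Av}_\alpha\big(|\bar x_k-\bar x_k^*-\bar x_l+\bar x_l^*|^2+(\gamma-1)|\bar x_k^*-\bar x_l^*|^2\big)\le\varepsilon^2\mathfrak e .$$

For a feedforward sub-layer, $F_k-F_l=G(h_k-h_k^*-h_l+h_l^*)-\varepsilon\widehat G(h_k^*-h_l^*)$. The two terms are uncorrelated, and the second has mean square at most $\varepsilon^2\mathfrak e$.

For the first term, let $g_k,g_k^*,g_l,g_l^*$ be the pre-activations of one neuron. If their signs agree, the corresponding alternating sum of ReLU values is $\mathbf 1_{g_k>0}(g_k-g_k^*-g_l+g_l^*)$. By symmetry, twice the mean square of this expression is

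$$|x_k-x_k^*-x_l+x_l^*|^2+\varepsilon^2|x_k^*-x_l^*|^2 .$$

The signs disagree with probability $\lesssim|x_k-x_l|+\omega_k+\omega_l$, and the alternating sum is always $O(\omega_k+\omega_l)$. Cauchy–Schwarz and (13) now give $\mathbb E_i|F_k-F_l|^2\le|\Xi|^2+\varepsilon^2(\mathfrak e+\varepsilon^{1/2}\mathfrak t)$.

In both cases, therefore,

$$\mathbb E_i|\Xi'|^2\le(1-(1-\chi)b)|\Xi|^2+b\varepsilon^2(\mathfrak e+\varepsilon^{1/2}\mathfrak t).$$

Solving this recursion,

$$\mathbb E[|\Xi_i|^2;\Omega_i]\lesssim\varepsilon^2(e^{-ct_i}+d^{-c})+\varepsilon^{5/2}(1+t_i)^C .$$

By (9), the left side is also $\lesssim e^{-ct_i}$. Since $\min\{x,y\}\le x^{4/5}y^{1/5}$, the last term may be replaced by $\varepsilon^2(1+t_i)^Ce^{-ct_i/5}$. As $|\Xi|/\varepsilon$ is tame, it is transient.

**Step 4: the scalar recursion.** Fix the token $k$, and put $w=|\delta_k|^2$ and $\omega=\varepsilon+\sqrt w$. Steps 2 and 3 give $\operatorname{Av}_s(x_s-x_s^*)=\delta_k+O(\varepsilon^2+\varepsilon\mathfrak e)$ and $\omega_k\lesssim\omega+\varepsilon\mathfrak e$. Substituting into (3) and (12), we find on $\Omega_{i-1}$ that

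$$w'=w+b\big(2\varepsilon^2-\chi\psi(w)\big)+\mathcal I(\varepsilon^2\omega+\varepsilon^2\mathfrak e),\qquad i\le I.\tag{14}$$

### C.2 Late Sub-layers

**Lemma 3.** *In Post-LN, suppose that both token diameters are at most $\varepsilon^2$. Put $\vartheta=\varepsilon/\omega+\omega^{1/8}+d^{-1/2}$. There is a deterministic $\nu=\nu_i\asymp b/d$ such that $w'=w+b(2\varepsilon^2-\chi\psi(w))+X$, where*

$$X=O(\sqrt\nu\,\omega^2+b\varepsilon^2\omega),$$

$$\mathbb E_iX=\nu w+O(\nu\omega^2\vartheta+b\varepsilon^2\omega),\qquad\mathbb E_iX^2=4\nu w^2+O(\nu\omega^4\vartheta+b\varepsilon^2\omega^3).$$

*Proof.* Drop the token index and work under $\mathbb E^+$. All bounds are uniform in the attention weights, because $|\bar x-x|$ and $|\bar x^*-x^*|$ are at most $\varepsilon^2$. A tilde denotes a variable minus its mean.

*The linearized sub-layer.* Choose a unit vector $e\perp x$ with $|x-x^*-\sqrt w\,e|\lesssim w$. Let $\mathcal L=D^{-1/2}W^V$ for attention, with the heads stacked. Let $\mathcal L=\sqrt{2/D_f}\operatorname{diag}(\mathbf 1_{W^{(1)}x>0})W^{(1)}$ for a feedforward sub-layer. Let $M$ be the $2\times2$ Gram matrix of $ax+\beta G\mathcal Lx$ and $ae+\beta G\mathcal Le$.

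The Gram matrix of $\mathcal Lx$ and $\mathcal Le$ is an average of independent terms $\xi gg^\top$. Here $g$ is standard Gaussian in $\mathbb R^2$, and $\xi$ is $1$ or $2\cdot\mathbf 1_{g_1>0}$. The symmetry $g\mapsto-g$ shows that $\xi$ is independent of $gg^\top$. So the law of this Gram matrix is invariant under orthogonal conjugation.

It follows that the law of the $d\times2$ matrix $(G\mathcal Lx,G\mathcal Le)$ is invariant under orthogonal maps on both sides. Thus the law of $M$ does not depend on $(x,e)$ and is invariant under orthogonal conjugation. Define $\nu=\operatorname{Var}M_{12}$. Rotations by $\pi/2$ and $\pi/4$ give

$$\operatorname{Var}M_{11}=\operatorname{Var}M_{22},\qquad\operatorname{Var}(M_{11}-M_{22})=4\nu.\tag{15}$$

The part of $M_{12}$ that is odd in $G$ has variance $2a^2b/d$ and is uncorrelated with the even part. Together with the argument for (4), this gives $\nu\asymp b/d$.

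*Expansion of layer norm.* Put $S=|v-v^*|^2$, $P=(|v|^2+|v^*|^2)/2-1$ and $J=|v|^2-|v^*|^2$. By Appendix A.3, the means of $P$ and $J$ are $O(b\varepsilon^2)$, and the mean of $S$ is

$$\bar S=w+b(2\varepsilon^2-\chi\psi(w))+O(b\varepsilon^2\omega)=w+O(\omega^2\vartheta).$$

By (4), $\tilde P=O(\sqrt\nu)$, $\tilde J=O(\sqrt\nu\,\omega)$ and $\tilde S=O(\sqrt\nu\,\omega^2)$.

Expanding (2) gives $w'=S(1-P+P^2)-J^2/4$ plus a remainder. The remainder is at most $S(|P|^3+J^2)+J^2(|P|+|J|)$ times a factor that is $O(1)$. Hence

$$w'=\bar S+(\tilde S-\bar S\tilde P)+\big(\bar S\tilde P^2-\tilde S\tilde P-\tilde J^2/4\big)+O(b\varepsilon^2\omega+\nu\omega^2\vartheta).\tag{16}$$

*Comparison with $M$.* The vector $f-G\mathcal Lx$ has size $\varepsilon^2$. Measured with fourth moments, $F-\sqrt w\,G\mathcal Le$ has size $\varepsilon+\omega^{9/8}\le\omega\vartheta$. For attention this follows from linearity and the choice of $e$.

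For ReLU there is one further error, $\mathrm{ReLU}(g)-\mathrm{ReLU}(g^*)-\mathbf 1_{g>0}(g-g^*)$, where $g,g^*$ are the two pre-activations. It is bounded by $|g-g^*|=O(\omega)$ and vanishes outside an event of probability $\lesssim\omega$. So its $L^4$ norm is $\lesssim\omega^{9/8}$, as required.

Now use the $L^2$ form of (4), with $J=2v\cdot(v-v^*)-S$ and $P=|v|^2-1-J/2$. This gives

$$\|\tilde P-\tilde M_{11}\|_2\lesssim\sqrt\nu\,\vartheta,\qquad\|\tilde J-2\sqrt w\,\tilde M_{12}\|_2\lesssim\sqrt\nu\,\omega\vartheta,\qquad\|\tilde S-w\tilde M_{22}\|_2\lesssim\sqrt\nu\,\omega^2\vartheta.$$

The first bracket in (16) is centered and is $O(\sqrt\nu\,\omega^2)$. By (15), its variance is $4\nu w^2+O(\nu\omega^4\vartheta)$. The second bracket is $O(\nu\omega^2)$. Up to $O(\nu\omega^2\vartheta)$, its mean is

$$w\big(\operatorname{Var}M_{11}-\operatorname{Cov}(M_{11},M_{22})-\operatorname{Var}M_{12}\big)=w(2\nu-\nu).$$

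The three claims follow. ∎

### C.3 Moment Bounds

**One process for all depths.** For $i\le I$, define $w_i=|\delta_{i,k}|^2\mathbf 1_{\Omega_i}$. If $N>I$, continue with the following modified pair of networks.

- If $\Omega_I$ fails, set all tokens of both networks at index $I$ to one fixed unit vector.
- Whenever a diameter exceeds $\varepsilon^2$ at an index $i\ge I$, replace all tokens of each network by that network's $k$-th token.

For $i>I$, let $w_i$ be the squared error of token $k$ in this pair. Lemma 3 then applies at every step $i>I$. By Appendix B, a modification occurs with probability at most $D^{-B}$. Write $m_i=\mathbb Ew_i$ and $m_i^{(2)}=\mathbb Ew_i^2$. By (2) and (13),

$$\Delta\lesssim m_N+D^{-B},\qquad|\Delta-m_N|\lesssim\varepsilon^2.\tag{17}$$

Equation (14) and Lemma 3 give

$$m_i=m_{i-1}+b_i\big(2\varepsilon^2-\chi_i\mathbb E\psi(w_{i-1})\big)+b_i\,O\Big(\varepsilon^2\big(\varepsilon+\sqrt{m_{i-1}}+\bar e_i\big)+\frac{m_{i-1}+\varepsilon^2}{d}\Big)-\ell_i.\tag{18}$$

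Here $\bar e_i=(e^{-ct_{i-1}}+d^{-c})\mathbf 1_{i\le I}$, so $\sum_ib_i\bar e_i\lesssim1$. This term also absorbs the missing drift outside $\Omega_{i-1}$. The loss $\ell_i$ is $\mathbb E[|\delta_{i,k}|^2;\Omega_{i-1}\setminus\Omega_i]$ for $i\le I$, and zero afterwards.

On $\Omega_{i-1}$ we have $|\delta_{i,k}|^2\lesssim1+b_i|F_k|^2$. Cauchy–Schwarz therefore gives $\sum_i\ell_i\lesssim D^{-B}+t_ID^{-B/2}\lesssim D^{-4A}$. Additive errors of this size are negligible, because $\varepsilon^2\min\{T,1\}\ge D^{-3A}$.

Next, square the recursions. Use $(w-b\psi(w))^2\le w^2-bw\psi(w)$, the boundedness of $w$, and the fact that $\omega^2\mathfrak e/\varepsilon^2$ is transient. This gives

$$m_i^{(2)}\le m_{i-1}^{(2)}+Cb_i\big(\varepsilon^2m_{i-1}+\varepsilon^4+m_{i-1}^{(2)}/d\big)-c\chi_ib_i\,\mathbb Ew_{i-1}^{5/2}.\tag{19}$$

**Growth, and part (b).** By (18), $m_i\le(1+Cb_i/d)m_{i-1}+Cb_i\varepsilon^2$. Hence

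$$m_i\lesssim\varepsilon^2d\,(e^{Ct_i/d}-1).\tag{20}$$

For any fixed $S_0$ and all $t_i\le S_0d$, (20) and (19) give

$$m_i\le C(S_0)\,\varepsilon^2t_i,\qquad m_i^{(2)}\le C(S_0)\,\varepsilon^4(1+t_i)^2.\tag{21}$$

For $1\le T\le D$, it follows that $\mathbb E\psi(w_i)\lesssim(m_i^{(2)})^{3/4}\lesssim\varepsilon^3T^{3/2}$. Summing (18) yields

$$|m_N-2\varepsilon^2T|\lesssim\varepsilon^2+\varepsilon^3T^{5/2}+\varepsilon^2T^2/d .$$

With (17), this proves part (b).

**A lower bound for every $\varepsilon$.** We show that

$$\Delta\gtrsim\varepsilon^2\min\{T,1\}.\tag{22}$$

Work with the original networks on $\Omega_{i-1}$, and drop the token index. By isotropy, $\mathbb E_ix'=\varrho x$ and $\mathbb E_ix^{*\prime}=\varrho^*x^*$ for scalars $\varrho,\varrho^*$. Here $1-\varrho=\mathbb E_i|x'-x|^2/2\lesssim b$, and likewise for $\varrho^*$. So

$$|\mathbb E_i(x'-x^{*\prime})|^2=(\varrho-\varrho^*)^2+\varrho\varrho^*|x-x^*|^2\ge(1-Cb)_+|x-x^*|^2.$$

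At a feedforward sub-layer, condition on everything except $\widehat G$. Then $x'$ is fixed, and $v^*=v^\circ+\beta\varepsilon|h^*|g$ with $v^\circ$ fixed and $g\sim\mathcal N(0,\mathrm{Id}/d)$. The component of $x^{*\prime}$ orthogonal to $v^\circ$ is centered and has length $\beta\varepsilon|h^*||g_\perp|/|v^*|$.

With probability at least $1/2$ over the sub-layer, $|h^*|\ge1/2$, $|g_\perp|\ge1/2$ and $|v^*|\le C$. Thus $x'-x^{*\prime}$ has total variance $\gtrsim b\varepsilon^2$.

Consequently $\Delta_i=\mathbb E[|x_{i,k}-x_{i,k}^*|^2;\Omega_i]$ satisfies $\Delta_{2j}\ge(1-Cb_{2j})_+\Delta_{2j-2}+cb_{2j}\varepsilon^2$, up to losses that total at most $4D^{-B}$. Iterating proves (22).

For any fixed $\varepsilon_0>0$, the bounds (20), (22) and $\Delta\le4$ prove part (a) when $\varepsilon\ge\varepsilon_0$. From now on, $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, which is chosen last.

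**Saturation.** Put $\mu=\varepsilon^{2/3}+1/d$. In (19), use

$$\varepsilon^2m\le\mu m^{(2)}+\varepsilon^4/\mu,\qquad w^{5/2}\ge K\mu\,\big(w^2-w^2\mathbf 1_{w\le K^2\mu^2}\big).$$

The coefficient of $m^{(2)}_{i-1}$ becomes $1+b_i\mu(C-cK\chi_i)$. Choose a large constant $K$, and then take $\mu$ small. These coefficients are then positive, and their product over block $j$ is at most $1-\mu b_{2j}$. Therefore

$$\max_im_i^{(2)}\lesssim\varepsilon^4/\mu^2+\max_i\mathbb E[w_i^2;\,w_i\le K^2\mu^2]\lesssim\mu^4.\tag{23}$$

In particular, $m_N\lesssim\varepsilon^{4/3}+d^{-2}$. With (20), this proves the upper bound in (a) when $\varepsilon d^{3/2}\ge1$. If $\varepsilon d^{3/2}\le1$ and $N=I$, then (20) suffices, since $m_N\lesssim\varepsilon^2d\le\varepsilon/\sqrt d$.

**A conditional lower bound.** Suppose $\max_im_i^{(2)}\le K'\varepsilon^4/\mu^2$ for a constant $K'$. Since $\varepsilon^2\le\mu^3$,

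$$\mathbb E\psi(w)\le C\sqrt{m\,m^{(2)}}\le\varepsilon^2/2+C'K'\mu m,\qquad m\le\sqrt{K'}\,\varepsilon^{4/3}.$$

For $\varepsilon_0$ small in terms of $K'$, (18) then gives

$$m_i\ge(1-C(K')\mu b_i)m_{i-1}+b_i\varepsilon^2-Cb_i\varepsilon^2\bar e_i-\ell_i .$$

So $m_N\ge c(K')\varepsilon^2\min\{T,1/\mu\}-C\varepsilon^2$. Combining this with (17) and (22) removes the last term:

$$\Delta\ge c(K')\,\varepsilon^2\min\{T,1/\mu\}.$$

Fix any constants $\eta_0\in(0,1]$ and $S_0\ge1$. The hypothesis holds by (23) if $\varepsilon d^{3/2}\ge\eta_0$. It holds by (21) if $\varepsilon d^{3/2}\le1$ and $T\le S_0d$. In both cases $\varepsilon^2\min\{T,1/\mu\}\gtrsim\Phi(T)$, with constants depending on $\eta_0$ and $S_0$. This proves the lower bound in (a) in those cases.

### C.4 Small Perturbations at Large Depth

It remains to treat Post-LN with $\varepsilon d^{3/2}\le1$ and $N>I$. We compare the error with a geometric Brownian motion, using Lindeberg's telescoping method.

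**Rescaling.** Fix a constant $\theta\in(0,1]$ with $b_i/(\theta d)\ge4\nu_i$ for all $i$. Define

$$w^+=w+\theta\varepsilon^2d,\qquad y=d\sqrt{w^+},\qquad\eta=\sqrt\theta\,\varepsilon d^{3/2},\qquad\mathcal E(y)=d^{-1/8}(1+y^2).$$

Then $y\ge\eta$, $\ \omega\lesssim y/d$, $\ \varepsilon\omega\lesssim w^+/\sqrt d$ and $b\varepsilon^2\lesssim\nu w^+$.

Let $Z=(w'-w)/w^+$. It is the sum of $X/w^+=O(\sqrt\nu)$ and a predictable term of absolute value $\lesssim\min\{1,\nu(1+y)\}$. Lemma 3 therefore gives

$$\mathbb E_iZ=\frac{2b\varepsilon^2-b\chi\psi(w)+\nu w}{w^+}+O(\nu\mathcal E),\quad\mathbb E_iZ^2=4\nu\Big(\frac w{w^+}\Big)^2+O(\nu\mathcal E),\quad\mathbb E_i|Z|^3\lesssim\nu\mathcal E.\tag{24}$$

**Test functions.** Let $g(y)=y^2/(1+y)^2$ and $\mathcal D=y\,\partial_y$. For $r>0$ and $V\ge0$, put

$$g_V(y)=\mathbb E\,g(y\mathcal M_V/r),\qquad\log\mathcal M_V\sim\mathcal N(-V/2,V).$$

With $p=y/(1+y)$ we have $g=p^2$, $\ \mathcal Dp=p(1-p)$ and $y^2g''=(1-3p)\mathcal Dg$. Averaging over $\mathcal M_V$ gives

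$$0\le\mathcal Dg_V\le2g_V,\qquad|y^2g_V''|\le2\mathcal Dg_V,\qquad|\mathcal D^jg_V|\lesssim\mathcal Dg_V\quad(1\le j\le4),\qquad g_V(y)\le y/r.$$

Also $\partial_Vg_V=\frac12y^2g_V''$. So $g_V$ and $\mathcal Dg_V$ change by bounded factors when $V$ or $\log y$ changes by a bounded amount. Since $y^2\partial_y^2\log(1+y)=-g(y)$,

$$\int_0^Vg_U(y)\,dU=2\log(1+y/r)-2\,\mathbb E\log(1+y\mathcal M_V/r).\tag{25}$$

**One step.** Expand $g_V(y')=g_V(y\sqrt{1+Z})$ as

$$g_V+\tfrac12Z\,\mathcal Dg_V+\tfrac18Z^2\,(y^2g_V''-\mathcal Dg_V)$$

plus a remainder, with all functions evaluated at $y$. The remainder is at most $Cg_V|Z|^3$. For $|Z|\le1/2$ this is Taylor's theorem. Otherwise it follows from $g_V(y')\le(1+|Z|)g_V(y)$.

Put $\varphi=\eta^2/y^2=1-w/w^+$. By (24), up to $O(\nu\mathcal Eg_V)$ the mean increment of $g_V$ is

$$\frac\nu2y^2g_V''+\varphi\Big[\Big(\frac b{\theta d}+\frac\nu2(1-\varphi)\Big)\mathcal Dg_V-\frac\nu2(2-\varphi)\,y^2g_V''\Big]-\frac{b\chi\psi(w)}{2w^+}\,\mathcal Dg_V.$$

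By the choice of $\theta$, the square bracket lies between $2\nu\mathcal Dg_V$ and $C\nu\mathcal Dg_V$. The fraction in the last term lies in $[0,C\nu y]$.

**Telescoping.** Let $V_i=\sum_{i<j\le N}\nu_j$. Then $g_{V_{i-1}}=g_{V_i}+\frac12\nu_iy^2g_{V_i}''+O(\nu_i^2g_{V_i})$, which cancels the first term above. Summing over $i$,

$$\mathbb Eg(y_N/r)=\mathbb Eg_{V_I}(y_I)+\sum_{i>I}\nu_i\,\mathbb E\Big[(\Gamma_i^+-\Gamma_i^-)\,\mathcal Dg_{V_i}+O(\mathcal Eg_{V_i})\Big].\tag{26}$$

The $i$-th summand is evaluated at $y=y_{i-1}$, and $\Gamma_i^+\asymp\eta^2/y^2$ and $0\le\Gamma_i^-\lesssim y$. Comparing sums with integrals in (25) gives, for every $s>0$,

$$\sum_{i>I}\nu_i\,g_{V_i}(s)\lesssim\log(1+s/r)\le\min\{s/r,\sqrt{s/r}\}.\tag{27}$$

**Upper bound.** Let $Q=\max_{i\le N}\sup_{r>0}r\,\mathbb P(y_i\ge r)$, which is finite because $y$ is bounded. For $i\le I$, (20) gives $\mathbb Ey_i\lesssim\eta$. Since now $\mu\asymp1/d$, the first inequality of (23) gives

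$$\max_i\mathbb Ey_i^4\lesssim\eta^4+\max_i\mathbb E[y_i^4;\,y_i\le C]\lesssim\eta+Q.$$

Thus, for all $i$ and $s>0$,

$$\mathbb P(y_i\ge s)\lesssim(\eta+Q)\min\{s^{-1},s^{-4}\}.\tag{28}$$

In (26), discard $\Gamma^-$ and split the range of $y_{i-1}$ into shells $[s,2s)$ with $s\in\{\eta,2\eta,4\eta,\dots\}$. At most $CA\log d$ of these $s$ are below $1$. Using (27), (28) and $g(1)=1/4$,

$$r\,\mathbb P(y_N\ge r)\lesssim\eta+\sum_ss\Big[\frac{\eta^2}{s^2}+\mathcal E(s)(\eta+Q)\min\{s^{-1},s^{-4}\}\Big]\lesssim\eta+\frac{A\log d}{d^{1/8}}(\eta+Q).$$

The same argument applies with any terminal index in $(I,N]$. For large $D$ we may absorb the last term, and we conclude that $Q\lesssim\eta$.

Integrating (28) now gives $\mathbb Ey_N^2\lesssim\eta$, so $m_N\lesssim\eta/d^2\lesssim\varepsilon/\sqrt d$. With (17) and (20), this completes the upper bound in (a).

**Part (c).** In the present case, (c) follows from $Q\lesssim\eta$. The modification adds at most $D^{-B}$ to the probability, which is harmless because the event is empty for $u>2/(\varepsilon\sqrt D)$. In all other cases we have shown $\Delta\lesssim\varepsilon^2D$, and (c) follows from Markov's inequality.

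**Lower bound.** Suppose $\eta\le r\le\eta e^{V_I/4}/4$, and put $x=\eta/r$. Since $Q\lesssim\eta$, each $y_{i-1}$ lies in $[\eta,C\eta]$ with probability at least $1/2$. So the $\Gamma^+$ terms in (26) sum to at least a constant times

$$\int_0^{V_I}\mathcal Dg_V(\eta)\,dV=\frac{2x}{1+x}-2\,\mathbb E\frac{x\mathcal M_{V_I}}{1+x\mathcal M_{V_I}}\ \ge\ x-\sqrt x\,e^{-V_I/8}\ \ge\ \frac x2 .$$

Here we differentiated (25), and used $2u/(1+u)\le\sqrt u$ and $\mathbb E\sqrt{\mathcal M_V}=e^{-V/8}$.

By (27) and (28), the $\Gamma^-$ terms sum to at most

$$C\sum_s\eta\min\{s^{-1},s^{-4}\}\cdot s\sqrt{s/r}\lesssim\eta/\sqrt r .$$

As in the upper bound, the error terms total at most $CAd^{-1/8}(\log d)\,\eta/r$. Therefore

$$\mathbb Eg(y_N/r)\ge\frac\eta r\Big(c-C\sqrt r-CAd^{-1/8}\log d\Big).$$

There is thus a constant $r_0>0$ such that $\mathbb Ey_N^2\ge r^2\,\mathbb Eg(y_N/r)\gtrsim\eta r$ whenever also $r\le r_0$.

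Take $r=\min\{r_0,\eta e^{V_I/4}/4\}$. For $T\ge d$ we have $V_I\asymp T/d$. Choose $\eta_0$ small and $S_0$ large, and suppose that $\varepsilon d^{3/2}\le\eta_0$ and $T\ge S_0d$. Then $r/\eta$ is large enough that

$$m_N=\frac{\mathbb Ey_N^2-\eta^2}{d^2}\gtrsim\frac{\eta r}{d^2}\gtrsim\min\big\{\varepsilon/\sqrt d,\ \varepsilon^2d\,e^{cT/d}\big\}.$$

By (17), $\Delta\gtrsim\Phi(cT)$. Appendix C.3 covers all remaining cases with these values of $\eta_0$ and $S_0$, which in turn fix $\varepsilon_0$. This completes the proof of Theorem 2. ∎
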